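# Exact Equilibria of Perfect Price Discrimination Markets with Single-Input Production in Almost Quadratic Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel and Vazirani showed that perfect price discrimination makes Fisher markets with separable, piecewise-linear, concave utilities solvable in polynomial time. Their running time depends on the lengths of the input numbers, and their combinatorial algorithm does not allow production.

We give a deterministic algorithm that finds an exact equilibrium with $(n+z)^{2+o(1)}$ arithmetic operations, on numbers of polynomial length. Here $n$ counts buyers and goods, and $z$ counts utility segments and production processes. Production may have any number of stages and may contain cycles, provided that each process has one input, one output and a finite capacity. We assume that every good can be obtained from the endowments and that every buyer desires some good.

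## 1 Introduction

In the market of Goel and Vazirani [7], a middleman buys goods at market prices and charges each buyer a fixed amount per unit of utility. Their main algorithmic result (Theorem 29 of [7]) finds an equilibrium of the basic model with
$$O\big(n_B^2z^2(\log n+n\log U+n\log L+\log M)\big)$$
maximum flow computations. Here $n_B$ is the number of buyers, and $U,L,M$ bound the slopes, lengths and money in the input.

Végh [15] placed this model within concave generalized flows. On a network with $m$ arcs, his algorithm takes $\tilde O(m^2)$ operations per bit of accuracy. Jiang, Li, Sidford and Zhang [9] recently gave a randomized algorithm taking $\tilde O(n\sqrt m+m)$ time, multiplied by logarithmic factors in the accuracy and the data. An exact equilibrium is obtained from such methods by rounding, so the cost again depends on the input numbers. Garg, Mehta, Sohoni and Vishnoi [3] gave simplex-like algorithms whose polynomial bound rests on an open algebraic problem.

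Strongly polynomial algorithms are known for linear Fisher markets [12], spending constraint utilities [16], linear exchange markets [6] and Arctic auctions [4]. Végh [15] remarked that the method of [16] does not seem to cover price discrimination, and we know of no published strongly polynomial algorithm for this model. With production, even the case of one buyer is a capacitated maximum generalized flow problem. For that problem, the strongly polynomial bound of Olver and Végh [10] is $O(m^2(m+n\log n)\log m)$.

We obtain the bound $(n+z)^{2+o(1)}$ for any number of buyers, with or without single-input production. Up to the subpolynomial factor, this is what Orlin's algorithm [11] needs for an ordinary minimum cost flow problem of the same size.

The algorithm follows the equilibria of markets in which every node of an associated network receives an extra $\Delta$ dollars, as $\Delta$ decreases to zero. It contracts arcs that are certain to remain tight. Such contraction is due to Orlin [11], and was adapted to networks with gains in [17, 10]. Three ingredients give the almost quadratic bound.

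- Prices are tracked only to polylogarithmically many bits, using integer minimum cost flows. The link between gains and logarithmic costs goes back to Truemper [14], and the shrinking of intervals is in the spirit of [8].
- Exact computations are restarted each time, and stop at a scale where their cost is proportional, up to logarithms, to the number of nodes eliminated.
- Ranges of $\Delta$ in which nothing happens are skipped by shortest path computations.

### 1.1 Outline of the paper

Section 2 defines the model and states the main theorem. Section 3 turns the market into a network, and Section 4 studies its perturbed equilibria. Section 5 gives the algorithm, whose three subroutines occupy Sections 6, 7 and 8. Section 9 proves correctness and termination, and Section 10 bounds the running time. Section 11 discusses the limits of the result.

## 2 The Market Model

### 2.1 The buyers and the middleman

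Good $j$ has endowment $\omega_j\ge0$ and price $p_j$. Buyer $i$ has $m_i>0$ dollars. Her utility is a sum over goods of nondecreasing, piecewise-linear, concave functions, whose pieces are called *segments*. We discard segments of slope zero.

Buyer $i$ announces a *rate* $r_i$ and pays $1/r_i$ per unit of utility. By Lemmas 1 and 2 of [7], her rate is optimal when three conditions hold: segments of slope above $r_ip_j$ are full, segments of slope below $r_ip_j$ are empty, and her utility is $r_im_i$.

### 2.2 The firms

A *process* converts up to $l$ units of one good into $\gamma>0$ times as many units of another. Parallel processes represent a piecewise-linear, concave production function, as in [5]. A firm owns some processes and maximizes profit. This is a special case of the production model in Section 12 of [7], and the basic model is the case with no processes.

### 2.3 Equilibrium

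We call segments and processes *links*. A link $a$ goes from a good $j$ to a buyer or good $v$. It has a gain $\gamma_a$ (the slope or conversion rate) and a length $l_a$. An unbounded last segment is cut at a length exceeding the endowment plus the maximum production of its good. Such a segment is never full, so cutting it changes nothing.

Write $y_j=p_j\ge0$ and $y_i=1/r_i$, and let $q_a\in[0,l_a]$ be the amount entering link $a$. These form an *equilibrium* if:

1. $q_a=l_a$ when $\gamma_ay_v>y_j$, and $q_a=0$ when $\gamma_ay_v<y_j$.
2. The utility of each buyer $i$, multiplied by $y_i$, equals $m_i$.
3. The use of each good $j$ is at most its endowment plus its production, with equality if $y_j>0$.

We make one **assumption:** every good and every buyer can be reached along links from a good of positive endowment. In the basic model this says that each good is in supply and each buyer desires some good, as is assumed in [7].

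**Theorem 1** *Consider a market as above with rational data, $n$ buyers and goods, and $z$ links. A deterministic algorithm finds exact equilibrium prices, rates, allocations and production with $(n+z)^{2+o(1)}$ arithmetic operations and comparisons. All numbers computed have length polynomial in the input length.*

The $o(1)$ comes from the following result.

**Theorem 2** ([1, Theorem 1.1]) *An exact minimum cost flow in a graph with $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$, can be found deterministically in time $m^{1+o(1)}\log U\log C$.*

## 3 A Network Form of the Market, and a Convex Program for it

A *network market* is a digraph with gains $\gamma_e>0$, endowments $b_v$ of either sign, and budgets $m_v\ge0$, not all zero.

A vector $y\ge0$ is *admissible* if $\gamma_ey_w\le y_v$ for every arc $e=(v,w)$. The arc is *$y$-tight* if equality holds. Admissible vectors form a cone that is closed under coordinatewise maximum and minimum.

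A *plan* is a vector $x\ge0$ on the arcs. Its surplus at $v$ is
$$s_v(x)=b_v+\sum_{e\text{ into }v}\gamma_ex_e-\sum_{e\text{ out of }v}x_e .$$
An *equilibrium* is an admissible $y$ and a plan on $y$-tight arcs with $s_v(x)\ge0$ and $s_v(x)y_v=m_v$ for all $v$. The network is *regular* if it comes with a positive admissible vector and a plan $x^0$ whose surpluses are all positive.

**Lemma 3** *With $O(n+z)$ operations, the market of Theorem 1 reduces to a regular network market with $O(n+z)$ nodes and arcs.*

**Proof :** Goods and buyers become nodes, and only buyers have budgets. For a link $a$ from $j$ to $v$, add a node $a$ with $b_a=l_a$, an arc $(a,j)$ of gain 1 and an arc $(a,v)$ of gain $\gamma_a$. Set $b_i=0$ for buyers, and $b_j=\omega_j-\sum_al_a$, summing over the links out of $j$.

Given a network equilibrium, put $q_a=x_{(a,v)}$. If $\gamma_ay_v>y_j$, then $y_a>y_j\ge0$, so $x_{(a,j)}=0$, $s_a=0$ and $q_a=l_a$. If $\gamma_ay_v<y_j$, then $(a,v)$ is not tight and $q_a=0$. The utility of buyer $i$ is $s_i$. The unused amount of $j$ is $s_j+\sum_as_a\ge0$, which vanishes if $y_j>0$ because $y_a\ge y_j$. So conditions 1–3 hold.

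Prices 1 on goods and buyers and $\max(1,\gamma_a)$ on links are admissible. To find $x^0$, take a search forest of links rooted at the endowed goods. A node holding $h_j>0$ sends $q_a=\min(l_a/2,h_j/(2z))$ into each link to a child, and other links carry nothing. Put $x^0_{(a,v)}=q_a$ and $x^0_{(a,j)}=l_a-q_a-\theta$, where $\theta$ is the least of all $l_a/2$ and $h_j/(4z)$. All surpluses are then positive. □

Give each node a *multiplicity* $\nu_v$, initially 1. For $\Delta\ge0$, consider the convex program
$$\text{minimize}\quad F_\Delta(y)=\sum_v\big(b_vy_v-(m_v+\nu_v\Delta)\ln y_v\big)\quad\text{over admissible }y,\tag{1}$$
where terms with coefficient zero are omitted. Admissible vectors satisfy $b\cdot y\ge s(x^0)\cdot y$, so the minimum is attained. By the KKT conditions, the minimizers are the equilibrium prices for the budgets $m_v+\nu_v\Delta$. For $\Delta>0$ the minimizer is unique and positive, and we denote it by $y(\Delta)$.

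## 4 Basic Terminology

Let $N\ge128$ be a power of two that bounds the initial numbers of nodes and arcs. Then $\sum_v\nu_v\le N$ throughout. Logarithms written $\log$ are binary. Put
$$Q=N^{5\log N+13},\qquad R=N^2Q .$$

Let $\Gamma(u,v)$ be the largest gain of a path from $u$ to $v$, with $\Gamma(v,v)=1$ and $\Gamma(u,v)=0$ if there is no path. Given a positive admissible vector, Dijkstra's algorithm computes $\min_uU_u/\Gamma(u,v)$ or $\max_w\Gamma(v,w)L_w$ for all $v$, for any nonnegative vectors $U$ and $L$. We call this a *search*. It takes $O(N\log N)$ operations.

A *flow* is a nonnegative vector $f$ on the arcs, with gains ignored. Its inflow minus outflow at $v$ is $\partial f_v$. For a vector $t$ and a set $Z$, write $t(Z)=\sum_{v\in Z}t_v$.

Multiplying an equilibrium plan for $y(\Delta)$ by the prices of the tails gives a flow of money on tight arcs. Its net inflows are
$$t_v(\Delta)=m_v+\nu_v\Delta-b_vy_v(\Delta).$$
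These sum to zero. The *turnover* is $T(\Delta)=\sum_vt_v(\Delta)^+=\sum_vt_v(\Delta)^-$.

**Lemma 4** *Let $y,y'$ be positive and admissible, and let $Z=\{v:y'_v/y_v\ge\lambda\}$. No $y$-tight arc enters $Z$, and no $y'$-tight arc leaves it. Hence $\partial f(Z)\le0\le\partial f'(Z)$ for flows $f$ on $y$-tight arcs and $f'$ on $y'$-tight arcs.*

**Proof :** The ratio $y'/y$ cannot increase along a $y$-tight arc or decrease along a $y'$-tight arc. □

**Lemma 5** *Let $0<\Delta'\le\Delta$. Write $y,t$ for the values at $\Delta$, and $y',t'$ for those at $\Delta'$.*

*(a) $(\Delta'/\Delta)\,y\le y'\le y$.*

*(b) $T(\Delta')\le T(\Delta)+N\Delta$.*

*(c) Every set $Z=\{v:y'_v/y_v\ge\lambda\}$ has $t(Z)\ge-N\Delta$.*

**Proof :** (a) Let $\lambda=\max_v y'_v/y_v$, attained on the set $Z$. By Lemma 4,
$$0\le t'(Z)-\lambda t(Z)=\sum_{v\in Z}\big(m_v+\nu_v\Delta'-\lambda(m_v+\nu_v\Delta)\big),$$
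so $\lambda\le1$. Exchanging the two vectors gives the other bound.

(b) If $t'_v<0$ then $b_v>0$, and (a) gives $-t'_v\le-t_v+\nu_v\Delta$.

(c) Let $\rho_v=y'_v/y_v\le1$. Then $t'_v/\rho_v\ge m_v-b_vy_v=t_v-\nu_v\Delta$. The sum of $t'_v/\rho_v$ over $v\notin Z$ is a nonnegative combination of the sums of $t'$ over sets $\{v:\rho_v<\lambda'\}$. Each of these is at most zero by Lemma 4. So the complement of $Z$ has $t$-sum at most $N\Delta$. □

Part (c) plays the role of the proximity bound in [10]. Next define the admissible vector
$$\bar y_v(\Delta)=\min_{u:\,b_u>0}\frac{m_u+\Delta}{b_u\Gamma(u,v)},$$
which is computed by one search.

**Lemma 6** *For $\Delta>0$ and $T=T(\Delta)$, we have $\bar y(\Delta)\le y(\Delta)\le\bar y(N\Delta+T)\le(N+T/\Delta)\,\bar y(\Delta)$.*

**Proof :** By flow decomposition, each node $v$ is reached by a tight path, possibly empty, from a node $u$ with $t_u\le0$. There $b_uy_u\ge m_u+\Delta$, which gives the first inequality. For the second, use $b_uy_u\le m_u+N\Delta+T$ and $y_v\le y_u/\Gamma(u,v)$. The third is immediate. □

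**Contraction.** Call an arc *permanent* at $\Delta$ if it is $y(\Delta')$-tight for all $0<\Delta'\le\Delta$. In a component formed by permanent arcs, choose a representative $r$. The ratios $\alpha_v=y_v(\Delta')/y_r(\Delta')$ are constants determined by the gains.

Replace the component by one node with budget $\sum m_v$, multiplicity $\sum\nu_v$ and endowment $\sum\alpha_vb_v$. An arc $e=(v,w)$ gets gain $\gamma_e\alpha_w/\alpha_v$, and loops are deleted.

This restricts (1) to a subspace containing its minimizer for every $\Delta'\le\Delta$. So the prices $y(\Delta')$ are unchanged, and the lemmas above hold in the new network at these scales. The values $t_v$ of merged nodes add, so the turnover does not increase.

## 5 The Algorithm

### 5.1 Initialization

Let $M_0=\sum_vm_v$, $Y=M_0/\min_vs_v(x^0)$ and $\Delta_0=M_0+Y\sum_v|b_v|$. Add a node $\star$ with budget $\Delta_0$, endowment $\Delta_0/Y$, and an arc of gain 1 to every other node. The new network is regular, and $N$ is chosen for it.

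**Lemma 7** *Every minimizer of $F_0$ in the new network restricts to a minimizer in the old one. Moreover, $T(\Delta_0)\le R\Delta_0$.*

**Proof :** An old minimizer $y$ has $s(x^0)\cdot y\le b\cdot y=M_0$, so all its prices are at most $Y$. The term of $\star$ is minimized at price $Y$. Both parts of the new objective can therefore be minimized at once, which proves the first claim.

At $\Delta_0$, use $\sum_vt_v=0$ and $\sum_{v\ne\star}b_vy_v\ge0$. These give $y_\star\le(N+2)Y$, and no price exceeds $y_\star$. Hence $T\le\sum_{v\ne\star}|t_v|\le(2N+3)\Delta_0$. □

### 5.2 Lowering the scale

The algorithm works in rounds and maintains the following.

**Invariant:** $T(\Delta)\le R\Delta$ at Step 2, and $T(\Delta)\le Q\Delta$ at Step 4.

**Algorithm 8**

1. **Initialization.** Add $\star$ and set $\Delta\leftarrow\Delta_0$.
2. **(New Round)** Find $\hat y$ with $|y_v(\Delta)/\hat y_v-1|\le1/(2R)$ for all $v$ (Section 6).
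3. While the test of Section 7 fails, find permanent arcs and contract them. Keep the coordinates of $\hat y$ at the representatives.
4. Compute the next scale $\Delta^*$ (Section 8).
5. If $\Delta^*>0$, set $\Delta\leftarrow\min(\Delta/N,\Delta^*)$ and go to Step 2.
6. Output $\bar y(0)$, extended to all original nodes using the ratios $\alpha_v$.

## 6 Estimating Prices via Minimum Cost Flows

Let $\xi=R^{-7}$, and call the integer multiples of $\xi$ the *grid*. Logarithms and exponentials in this section are evaluated to polylogarithmically many bits, which takes polylogarithmically many operations. We begin with a linear program over a small box.

**Lemma 9** *Let the gains be $e^{-c_e}$ with $c_e\ge0$ on the grid. Let $0<h\le1/10$ be on the grid, and let $|a_v|\le6R^2$. With $O(\log R)$ minimum cost flow computations, on integers of polylogarithmic length, we can find a grid vector $\varphi$ such that $e^\varphi$ minimizes $a\cdot p$ over admissible $p\in[1,e^h]^V$ to within $4N\xi$.*

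**Proof :** Delete the arcs with $c_e\ge h$, whose constraints follow from the box. For $e=(v,w)$ put $\sigma_e=c_e+\varphi_v-\varphi_w$. Then $\varphi$ is feasible when $\sigma\ge0$ and $0\le\varphi\le h$.

Let $s(x)$ be the surplus of a plan $x$ for the endowments $a$. Define
$$\psi_v(r)=r^+\varphi_v+r^-(h-\varphi_v),\qquad G(x,\varphi)=\sum_ex_e\sigma_e+\sum_v\psi_v(s_v(x)).$$
Every feasible $p$ satisfies
$$a\cdot p=s(x)\cdot p+\sum_{e=(v,w)}x_e(p_v-e^{-c_e}p_w)\ \ge\ \sum_v(s_v^+-e^hs_v^-).$$
For $p=e^\varphi$, the two sides differ by at most $e^hG\le2G$. It therefore suffices to make $G\le2N\xi$. Start with $x=0$ and $\varphi=0$.

*One iteration.* For fixed $x$, the function $G$ equals $\sum_v\tilde a_v\varphi_v$ plus a constant, where $\tilde a=s(x)-\partial x$. Minimizing it is dual to an uncapacitated minimum cost flow problem. That problem has supplies $\tilde a$, costs $c$, and an extra node $o$ with arcs $(v,o)$ of cost 0 and $(o,v)$ of cost $h$.

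Let $\varphi'$ be optimal, with associated $\sigma'$ and $\psi'$, and let $f$ be an optimal flow on the original arcs. By complementary slackness, $f_e\sigma'_e=0$, and $r=\tilde a+\partial f$ satisfies $\psi'_v(r_v)=0$.

Put $p=e^{\varphi'}$ and $x'_e=x_e+(f_e-x_e)/p_v$ for $e=(v,w)$. Then $x'\ge0$ and $x'_e\sigma'_e\le hx_e\sigma'_e$. Substitution gives
$$p_ws_w(x')=r_w+(p_w-1)s_w(x)+\sum_{e\text{ into }w}(1-e^{-\sigma'_e})x_e .$$
Each $\psi'_w$ is sublinear and $h$-Lipschitz, so
$$\psi'_w(s_w(x'))\le h\,\psi'_w(s_w(x))+h\sum_{e\text{ into }w}x_e\sigma'_e .$$
Summing, $G(x',\varphi')\le2hG(x,\varphi')\le G(x,\varphi)/5$.

*Precision.* We round $\tilde a$ and $x'$ to the grid, with error at most $\xi$ per coordinate and keeping $x'\ge0$. This adds at most $(5h+2h^2)N\xi\le N\xi$ to the last bound. So $O(\log R)$ iterations suffice.

The flow problem may be given capacities $\|\tilde a\|_1$ without changing its optimal value. Thus $\|x\|_\infty+6R^2$ grows by a factor $O(N)$ per iteration, and all lengths stay polylogarithmic.

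For $\varphi'$ we take the distances from $o$ in the residual graph. They can be read off a second minimum cost flow, which ships one unit from $o$ to every node of that graph. □

**Lemma 10** *If $T(\Delta)\le R\Delta$, Step 2 can be performed with $O(\log^4N)$ such flow computations and $\tilde O(N)$ further operations.*

**Proof :** Change units so that $\Delta=1$ and $\bar y(\Delta)$ is the all-ones vector. Then all gains are at most 1, and $y=y(\Delta)$ lies in $[1,2R]^V$ by Lemma 6. Put $w_v=m_v+\nu_v\ge1$. The gradient $\nabla$ of $F_\Delta$ at $y$ has entries $b_v-w_v/y_v=-t_v/y_v\in[-R,R]$.

All boxes below lie in $[1/(3R),3R]^V$, so we may ignore arcs of gain less than $1/(9R^2)$. Round each other gain up, by a factor of at most $e^{2\xi}$, to some $e^{-c_e}$ with $c_e\ge0$ on the grid.

We maintain a grid vector $\Phi$ and a number $\rho$ such that $e^\Phi$ is admissible for the rounded gains and
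$$\Phi_v\le\ln y_v\le\Phi_v+\rho\quad\text{for all }v.$$
Initially $\Phi=0$ and $\ln2R\le\rho\le\ln3R$.

*One step.* Suppose $\rho>1/(8R)$. Let $h$ be the largest power of two not exceeding $\min(1/10,\rho/4)$. Choose short rationals $u_v$ with $2h\le\ln u_v-\Phi_v\le5h/2$. Let $a_v$ be $b_v-w_v/u_v$, truncated to the interval $[-2R,2R]$.

After rescaling by $e^\Phi$, Lemma 9 gives a point $p$ that nearly minimizes $a\cdot p$ over the box $e^\Phi\le p\le e^{\Phi+h}$, for the rounded gains. This point is also admissible for the true gains.

Conversely, take any point of the box that is admissible for the true gains. The greatest vector below it that is admissible for the rounded gains is still in the box, and is smaller by a factor of at most $e^{2N\xi}$. Hence $p$ is optimal for the true gains to within $\delta=13N^2R^2\xi$.

Whenever $|\ln u_v-\ln y_v|\ge h/2$, the difference $\nabla_v-a_v$ has the sign of $y_v-u_v$ and absolute value at least $h/(6R)$. The truncation preserves this, since $|\nabla_v|\le R$. We use this fact twice.

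- Let $d=(p-y)^+$. Then $p-d$ is admissible and in the box, and $y+d$ is admissible. So $a\cdot d\le\delta$ and $\nabla\cdot d\ge0$. Where $d_v>0$, we have $\ln y_v<\ln u_v-h$. Hence $\|d\|_1\le6R\delta/h$.
- Let $d=(e^{h-\rho}y-p)^+$. Then $p+d$ is admissible and in the box, and $y-e^{\rho-h}d$ is admissible. So $a\cdot d\ge-\delta$ and $\nabla\cdot d\le0$. Where $d_v>0$, we have $\ln y_v>\Phi_v+3h\ge\ln u_v+h/2$. Again $\|d\|_1\le6R\delta/h$.

Since $h\ge1/(64R)$, we have $6R\delta/h\le(h/4)/(3R)$. Therefore
$$\ln p_v-h/4\le\ln y_v\le\ln p_v+\rho-3h/4 .$$
Replace $\Phi$ by $\ln p-h/4$ and $\rho$ by $\rho-h/2$.

After $O(\log R)$ steps we have $\rho\le1/(8R)$, and a short rational approximation of $e^\Phi$ serves as $\hat y$. Finally, $\log R=O(\log^2N)$. □

## 7 Finding Arcs to Contract

The estimate $\hat y$ does not reveal which arcs are exactly tight. We use it to build a market in which every node's net demand for money decreases with its price. Write $y=y(\Delta)$ and $t=t(\Delta)$, and put
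$$\delta_v(p)=m_v+\nu_v\Delta-b_vp+2R\Delta\,(1-p/\hat y_v).$$
Then $|\delta_v(y_v)-t_v|\le\Delta$ and $\delta_v(0)>0$. Also, $\delta_v$ is strictly decreasing, since $b_v<0$ implies $|b_v|y_v\le t_v\le R\Delta$.

For an integer $k$, let $I(k)$ be $[k,k+1]$ if $k>0$, $[-1,1]$ if $k=0$, and $[k-1,k]$ if $k<0$. A *$D$-solution* is a positive admissible $p$, together with an integer flow $g$ on $p$-tight arcs, such that $k=\partial g$ satisfies
$$\delta_v(p_v)/D\in I(k_v)\quad\text{for all }v .$$
This condition has the form $L_v\le p_v\le U_v$, where the bounds depend on $k_v$. If $k_v$ increases by one, the new $U_v$ is the old $L_v$. Define
$$\mu(D)=\sum_v\min(1,|t_v|/D).$$

**Lemma 11** *If $D\ge2\Delta$, every $D$-solution has $\sum_v|k_v-t_v/D|\le6\mu(D)\le6N$.*

**Proof :** Let $\varepsilon_v=k_v-t_v/D$ and $Z=\{v:p_v\ge y_v\}$. By Lemma 4, $\varepsilon(Z)\ge0$.

For $v\in Z$ we have $\delta_v(p_v)\le t_v+D/2$, so $\varepsilon_v\le3/2$. If also $|t_v|<D/2$, then $k_v\le0$, so $\varepsilon_v\le|t_v|/D$. In both cases $\varepsilon_v^+\le3\min(1,|t_v|/D)$. Since $\varepsilon(Z)\ge0$, we have $\sum_Z|\varepsilon_v|\le2\sum_Z\varepsilon_v^+$. The complement of $Z$ is treated symmetrically. □

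**Lemma 12** *If $D\ge2\Delta$, every arc with $g_e\ge7N^2$ in a $D$-solution is permanent at $\Delta$.*

**Proof :** Suppose first that $e=(v,w)$ carries flow and is not $y$-tight. The set $Z=\{u:y_u/p_u\ge y_v/p_v\}$ contains $v$ but not $w$. Lemma 4 gives $k(Z)\le-g_e$ and $t(Z)\ge0$. By Lemma 11, $g_e\le6N$.

So an arc $e=(v,w)$ with $g_e\ge7N^2$ is $y$-tight. Suppose it is not tight for $y'=y(\Delta')$, where $\Delta'\le\Delta$. The set $Z=\{u:y'_u/y_u\ge y'_v/y_v\}$ contains $v$ but not $w$. Arcs entering $Z$ are not $y$-tight, so each carries at most $6N$. Hence $k(Z)\le6N^2-g_e\le-N^2$. But Lemmas 5(c) and 11 give $k(Z)\ge-7N$, a contradiction. □

We find $D$-solutions by successive shortest paths. The *residual graph* consists of all arcs, together with the reverses of arcs carrying flow, which get inverse gains.

**Refine($D$).** Start from the zero flow, or from twice the flow of a $2D$-solution. In either case all $U_v$ are positive. Repeat the following.

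1. By one search, find the greatest $p\le U$ that is admissible for the residual graph.
2. If $p\ge L$, return $(p,g)$.
3. Choose $w$ maximizing $\rho=L_w/p_w$. The search supplies a tight residual path to $w$ from a node $u$ with $p_u=U_u$. Send one unit along it.

**Lemma 13** *Refine returns a $D$-solution after exactly $\frac12\|k-k^0\|_1$ augmentations, where $k^0$ and $k$ are the initial and final net inflows.*

**Proof :** We show that no node both gives and receives a unit.

After an augmentation, $p$ is admissible for the new residual graph. It also lies below the new $U$, because the new $U_w$ is the old $L_w>p_w$. So $p$ never decreases. Just after $u$ gives, $L_u=p_u$. A receiver must have $L_u>p_u$, so $u$ cannot later receive.

Now let $q$ be the least vector with $q\ge L^+$ that is admissible for the residual graph. We have $q\le\rho p$, with equality at $w$ and hence along the whole path. So the path is $q$-tight and $q_u=\rho U_u>U_u$. It follows that $q$ remains admissible and above the new $L^+$, so $q$ never increases. Just after $w$ receives, $U_w=q_w$. A giver must have $q_w>U_w$, so $w$ cannot later give.

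Finally, $U$ stays positive, which bounds the number of units each node can receive. □

**The test.** Let $D=Q\Delta/N^2$. The test *passes* if the zero flow belongs to some $D$-solution. One search decides this.

If the test passes, Lemma 11 gives $T(\Delta)\le3ND\le Q\Delta$. If it fails, a $D$-solution has $k\ne0$, so $2\le\|k\|_1\le7\|t\|_1/D$. Thus $T(\Delta)\ge D/7$.

When the test fails, run Refine for $D=R\Delta,R\Delta/2,R\Delta/4,\dots$, starting from the zero flow. After each run, let $\kappa$ be the number of nodes incident to an arc with $g_e\ge7N^2$. Stop as soon as $\kappa\ge1$ and every run so far has used at most $36\kappa$ augmentations. Then contract all arcs with $g_e\ge7N^2$.

**Lemma 14** *This procedure stops at some $D\ge2\Delta$. It uses $O(\log^2N)$ searches for each node that it eliminates.*

**Proof :** By Lemmas 11 and 13, a run with unit $D\ge2\Delta$ uses at most $\frac12(6\mu(D)+12\mu(2D))\le9\mu(D)$ augmentations. The same bound holds for the first run, where $\|t\|_1/D=\mu(D)$.

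Write $T=T(\Delta)$, and let $D_1$ be the largest unit in the sequence with $D_1\le T/N^5$. Some node has $|t_v|\ge T/N$, so $\mu(D_1)\ge1$. The function $\mu$ grows as $D$ decreases, and never exceeds $N$. So among the units $D=D_1/N^{5j}$ with $1\le j\le\log N+1$, one satisfies
$$\mu(D)\le2\mu(N^5D).$$
Since $T\ge Q\Delta/(7N^2)$, this unit is at least $N\Delta/14\ge2\Delta$.

At this unit, each node with $|t_v|\ge N^4D$ has $|k_v|\ge7N^3$ by Lemma 11. Such a node is counted by $\kappa$. Therefore $\kappa\ge1$ and $\mu(N^5D)\le\kappa+1$. Every run so far has used at most $9\mu(D)\le18(\kappa+1)\le36\kappa$ augmentations, so the procedure stops here at the latest.

There are at most $\log R$ runs, and the contraction eliminates at least $\kappa/2$ nodes. □

## 8 Choosing the Next Scale

In this section $T(\Delta)\le Q\Delta$ and $y=y(\Delta)$. A node is *light* if $m_v<\Delta$, *heavy* if $m_v>R\Delta$, and *intermediate* otherwise.

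A heavy node has $|m_v-b_vy_v|\le2Q\Delta$. So $b_v>0$, and the price $\pi_v=m_v/b_v$ satisfies
$$0.9\,\pi_v\le y_v\le1.1\,\pi_v.\tag{2}$$

If some node is intermediate, set $\Delta^*=\Delta$. Assume from now on that none is. Two searches compute
$$A_v=\min_{u\text{ heavy}}\frac{\pi_u}{\Gamma(u,v)},\qquad B_v=\min_{u\text{ light},\ b_u>0}\frac1{b_u\Gamma(u,v)},$$
either of which may be infinite.

A node $w$ with $b_w<0$ is necessarily light. We call it

- *detached* if $2\hat y_w<A_w$;
- *negligible* if it is not detached and $|b_w|B_w\le1/R$;
- *critical* otherwise.

For heavy $u,w$, define the *gap* $\beta(u,w)=\Gamma(u,w)\pi_w/\pi_u-1$. By (2), every gap is at most 1. Let $\theta$ be the maximum of 0 and all the numbers $\min(m_u,m_w)\,\beta(u,w)$.

**Lemma 15** *A number $\hat\theta$ with $\theta/3\le\hat\theta\le\theta$ can be found at the cost of $O(\log N)$ searches.*

**Proof :** We recurse on pairs $(X,H)$, where $H\subseteq X$ is a set of heavy nodes and paths are confined to $X$. Initially $X$ contains all nodes and $H$ all heavy nodes. If $|H|\le1$, do nothing.

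Otherwise split $H$ into the half $H_1$ with larger budgets and the rest $H_2$. For $a\in X$, compute
$$p_a=\min_{u\in H_1}\pi_u/\Gamma(u,a),\qquad q_a=\max_{w\in H_1}\Gamma(a,w)\pi_w .$$
For each $v\in H_2$, record $m_v(\pi_v/p_v-1)$ and $m_v(q_v/\pi_v-1)$. Both are at most $\theta$. Let $X_1=\{a:q_a>p_a\}$, and recurse on $(X_1,H_1\cap X_1)$ and $(X\setminus X_1,H_2\setminus X_1)$.

Return the maximum of 0 and all recorded values. The recursion has depth $O(\log N)$, and the sets $X$ at each depth are disjoint. This gives the time bound.

Suppose $\theta>0$. Follow an optimal pair $(u,w)$, with gap $\beta$ and best path $P$, down the recursion.

- If the pair is split between $H_1$ and $H_2$, a value of at least $\theta$ is recorded.
- If both nodes are in $H_1$, then $P\subseteq X_1$, and the pair passes to the first call.
- If both are in $H_2$ and $P$ avoids $X_1$, the pair passes to the second call.
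- If both are in $H_2$ and $a\in P\cap X_1$, then
$$\frac{q_u}{\pi_u}\cdot\frac{\pi_w}{p_w}\ge\Gamma(u,a)\Gamma(a,w)\frac{\pi_w}{\pi_u}\cdot\frac{q_a}{p_a}>1+\beta .$$
One of the two factors on the left is at least $1+\beta/3$, so a value of at least $\theta/3$ is recorded. □

Define $\Delta^*$ as the maximum of the following numbers:

(i) $4m_v$, for light $v$;

(ii) $|b_w|A_w$, for critical $w$;

(iii) $\pi_w/B_w$, for heavy $w$;

(iv) $3\hat\theta$.

**Lemma 16** *If $\Delta'>0$ and $\Delta^*\le\Delta'\le\Delta$, then $T(\Delta')\le R\Delta'$.*

**Proof :** Write $y',t',T'$ for the values at $\Delta'$. We bound the positive parts of $t'_v=\nu_v\Delta'+m_v-b_vy'_v$. Light nodes have $m_v\le\Delta'$, by (i).

*Heavy nodes.* Let $w$ be heavy. By Lemma 6, $y'_w\ge(m_u+\Delta')/(b_u\Gamma(u,w))$ for some $u$ with $b_u>0$. If $u$ is light, this is at least $\Delta'B_w\ge\pi_w$. If $u$ is heavy, it equals
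$$\pi_w\,\frac{1+\Delta'/m_u}{1+\beta(u,w)},\qquad\text{where }\beta(u,w)\le\frac{\Delta'}{\min(m_u,m_w)} .$$
This is at least $\pi_w(1-\Delta'/m_w)$. In both cases $m_w-b_wy'_w\le\Delta'$.

*Critical nodes.* By Lemma 5(a) and (2), $y'_w\le y_w\le1.1A_w$. So $|b_w|y'_w\le1.1\Delta'$.

*Negligible nodes.* We have $\bar y_w(\Delta')\le2\Delta'B_w$. So Lemma 6 gives $|b_w|y'_w\le2(N\Delta'+T')/R$.

*Detached nodes.* Decompose the money flow at $\Delta$ into tight paths from nodes with $t_u<0$ to nodes with $t_w>0$. A path from a heavy node $u$ has $y_u>\pi_u$, so it ends at a node with $y_w>A_w$. Detached nodes have $y_w<A_w$, so they are supplied only by light nodes.

A light node $u$ with $b_u>0$ has $b_uy_u\le2Q\Delta$. The paths starting at it carry at most $b_uy_u-\Delta\le(1-\frac1{2Q})b_uy_u$ in total. The ratio $y'/y$ does not increase along these paths, and $|b_w|y_w\le t_w$. Hence
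$$\sum_{w\text{ detached}}|b_w|y'_w\le\Big(1-\frac1{2Q}\Big)\sum_{u\text{ light},\ b_u>0}b_uy'_u\le\Big(1-\frac1{2Q}\Big)(2N\Delta'+T').$$

Adding all contributions,
$$T'\le6N\Delta'+\Big(\frac{2N}R+1-\frac1{2Q}\Big)T'\le6N\Delta'+\Big(1-\frac1{4Q}\Big)T' .$$
So $T'\le24NQ\Delta'\le R\Delta'$. □

## 9 Proof of Correctness and Termination

**Lemma 17** *The algorithm maintains the Invariant.*

**Proof :** It holds initially by Lemma 7. Step 3 contracts only permanent arcs, by Lemmas 12 and 14. It does not increase the turnover, and it ends when the test certifies $T(\Delta)\le Q\Delta$. In Step 5, apply Lemma 5(b) if the new scale is $\Delta/N$, and Lemma 16 otherwise. □

**Lemma 18** *The algorithm stops after $O(N\log N)$ rounds.*

**Proof :** Let $\Delta_i$ be the scale of round $i$, and put $J=5\log N+16$. In every round but the last, $\Delta_{i+1}\le\Delta_i/N$ and $\Delta_{i+1}\le\Delta^*$. There are fewer than $N$ contractions, and at most $2N$ nodes ever exist.

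Set aside the first round, the last $J$ rounds if the algorithm stops, and every round $i$ such that a contraction occurs in one of the rounds $i,\dots,i+J$. These number $O(NJ)$. We classify each remaining round $i$ by what determined $\Delta^*$.

*An intermediate node.* Each node is intermediate in $O(J)$ rounds.

*Case (i).* Here $m_v\ge\Delta_{i+1}/4\ge\Delta_{i+2}$, so $v$ is not light from round $i+2$ onwards. This happens at most twice per node.

*Case (ii).* Let $\rho_w(\Delta)=|b_w|y_w(\Delta)/\Delta$. By Lemma 5(a), this does not decrease as $\Delta$ falls. It is at most $Q$ at Step 4 of every round in which $w$ exists. Lemma 6 gives $y_w(\Delta_{i+1})\ge\min(A_w,\Delta_{i+1}B_w)$, so
$$\rho_w(\Delta_{i+1})\ge1/R .$$

Let $u$ be the heavy node attaining $A_w$. If $u$ was not heavy in round $i-1$, charge the round to $u$. This happens once per node.

Otherwise, (2) in round $i-1$ and the fact that $w$ is not detached give
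$$y_w(\Delta_{i-1})\le1.1A_w\le2.2\,\hat y_w\le3y_w(\Delta_i).$$
Thus $\rho_w(\Delta_i)\ge(N/3)\rho_w(\Delta_{i-1})$, and we charge the round to $w$. From its third charge onwards, $\rho_w$ grows by a factor $N/3$ within $[1/R,Q]$. So $w$ is charged $O(J)$ times.

It remains to rule out cases (iii) and (iv). Let $\Delta'=\Delta_{i+J}$, and write $y',t'$ for the values there.

*Case (iii).* Here $\Delta^*=b_u\Gamma(u,w)\pi_w$ for some light $u$, and $m_u\le\Delta^*/4$. If $y'_w\le\pi_w/2$, then $t'_w\ge m_w/2\ge\Delta_{i+1}$. Otherwise $b_uy'_u\ge\Delta^*/2$, so $-t'_u\ge\Delta^*/4-N\Delta'$.

*Case (iv).* Some heavy pair with gap $\beta\le1$ has $\min(m_u,m_w)\beta\ge\Delta^*/3$. Admissibility gives $y'_u/\pi_u\ge(1+\beta)y'_w/\pi_w$. So either $y'_w/\pi_w\le1-\beta/4$ or $y'_u/\pi_u\ge1+\beta/2$. Hence $t'_w\ge\Delta^*/12$ or $-t'_u\ge\Delta^*/6-N\Delta'$.

In both cases,
$$T(\Delta')\ge\Delta_{i+1}/12-N\Delta'\ge(R/12-N)\Delta'>Q\Delta' .$$
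No contraction has occurred in between, so this contradicts the Invariant at Step 4 of round $i+J$. □

**Lemma 19** *The output $y^*$ minimizes $F_0$.*

**Proof :** Since $\Delta^*=0$, Lemma 16 applies to all $0<\Delta'\le\Delta$. By Lemma 6,
$$\bar y(\Delta')\le y(\Delta')\le\bar y(2R\Delta'),\tag{3}$$
so $y(\Delta')$ converges to $y^*$ as $\Delta'\to0$.

In the uncontracted network, every positive admissible $y$ satisfies
$$F_0(y(\Delta'))\le F_0(y)+\Delta'\sum_v\ln\big(y_v(\Delta')/y_v\big).$$
The prices $y(\Delta')$ are bounded above, so lower semicontinuity gives $F_0(y^*)\le F_0(y)$. Every admissible vector is a decreasing limit of positive ones, and the lemma follows. □

**Lemma 20** *An equilibrium plan for $y^*$ can be found with one more run of Algorithm 8 and two maximum flow computations.*

**Proof :** Let $V_+$ be the set of nodes with positive price and $V_0$ the rest. Nodes in $V_0$ have no budget. No arc goes from $V_0$ to $V_+$, and no arc from $V_+$ to $V_0$ is tight. So the two parts can be treated separately.

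By Lemmas 7 and 19, the original network has an equilibrium plan for $y^*$. On $V_+$ it corresponds to a flow on tight arcs with net inflows $m_v-b_vy^*_v$. One maximum flow computation finds such a flow.

On $V_0$ we need only a plan with nonnegative surpluses. In the final contracted network, all light budgets are zero, so $v\in V_0$ exactly when $B_v<\infty$. For such $v$, (3) gives $y_v(\Delta')\le2R\Delta'B_v$.

Choose $0<\Delta'\le\Delta$ such that $2R\Delta'\gamma_eB_v<y^*_u$ for every arc $e=(u,v)$ from $V_+$ to $V_0$, including arcs from $\star$. Since $y(\Delta')\ge y^*$, none of these arcs is $y(\Delta')$-tight.

Now run the algorithm on the uncontracted network, including $\star$, with budgets $m_v+\Delta'$. It returns the positive vector $y(\Delta')$, and a maximum flow computation gives a plan for it. This plan sends nothing between $V_+$ and $V_0$. Its restriction to $V_0$ therefore has positive surpluses. □

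## 10 Establishing the Running Time

**Proof of Theorem 1 :** By Lemma 3 we may take $N=O(n+z)$. Correctness follows from Lemmas 7, 19 and 20.

There are $O(N\log N)$ rounds. By Lemma 10, they use $O(N\log^5N)$ minimum cost flow computations in total. Each is on $O(N)$ arcs with integers of polylogarithmic length, and takes $N^{1+o(1)}$ time by Theorem 2.

By Lemmas 14 and 15, Steps 3 and 4 cost $O(N\log^2N)$ searches in total. The two final maximum flows take $O(N^2\log N)$ operations [13]. The overall count is $N^{2+o(1)}$.

It remains to bound the lengths of the numbers. Every contracted node is connected by original arcs that are tight. So each ratio $\alpha_v$, taken relative to the current representative, is a product of at most $N$ original gains and their inverses. The data of every contracted network therefore have polynomial length.

The numbers $\Delta_0$ and (i)–(iv) are explicit expressions in these data and in path gains. They do not involve earlier scales or earlier estimates. Every scale is one of these numbers divided by $N^j$, where $j$ is at most the number of rounds.

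Each coordinate of $\hat y$ is a coordinate of $\bar y(\Delta)$ times a rational of polylogarithmic length. Each search multiplies or divides such quantities, or the bounds $L_v,U_v$ formed from them, by path gains. Thus lengths do not accumulate from round to round. The second run has input of polynomial length, so the same argument applies to it. □

## 11 Discussion

The restriction to single-input processes cannot simply be dropped, because equilibria then need not be rational. This phenomenon is familiar from Leontief markets [2].

For example, take two goods with supplies 1 and 2, and a product that uses one unit of each. Take three buyers with unit budgets and linear utilities, who want the first good, the second good and the product respectively. The equilibrium output $x$ maximizes $\ln(1-x)+\ln(2-x)+\ln x$, so $x=1-1/\sqrt3$. The rationality claim for arbitrary linear production, stated without proof as Theorem 35 of [7], therefore needs a restriction. Theorem 1 establishes rationality for single-input processes.

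Our bound relies on Theorem 2, whose algorithm is an interior point method. Any minimum cost flow algorithm may be substituted, with a corresponding change in the running time. We have not treated buyers with utility for money (Section 11 of [7]). We also leave open whether the dependence on $z$ can be made almost linear when there are far more segments than buyers and goods.
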